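# Explicit Noise Thresholds for the Sensor Network Localization Game on All Globally Rigid Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a generically globally rigid graph, the potential of the sensor network localization (SNL) game has a unique minimizer near the true positions, provided the noise is small enough. We determine how small. Let $\bar N$ nodes lie in the unit square, each uniformly distributed in its own square of side $\sigma$. For every generically globally rigid graph, with probability at least $1-\eta$, all distance and anchor errors up to $(\sigma\eta/\bar N)^{O(\bar N)}$ are tolerated. Below this level, exactly one Nash equilibrium (NE) has small potential, and its error is at most linear in the noise. We also construct networks that fail at noise $O(\sigma)^{\bar N-4}$. Hence the worst-case planar threshold is $\sigma^{\Theta(\bar N)}$ for small $\sigma\le\eta/\bar N$. In higher dimensions we obtain the threshold $(\sigma\eta/\bar N)^{O(\bar N^2)}$.

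## I. Introduction

In SNL, sensors infer their positions from measured ranges and from a few anchors. Xu et al. [1] model this task as a potential game with noisy ranges and inaccurate anchors. Their main result [1, Theorem 2] builds on Anderson et al. [2]. It concerns generically globally rigid graphs in the plane, and provides some $\delta>0$ such that, for noise below $\delta$, the potential has a unique minimizer near the truth. This $\delta$ comes from the implicit function theorem and compactness, so no lower bound on it results.

Quantitative results are known under additional structure. Arias-Castro and Vishwanath [3] treat lateration graphs, with constants exponential in the number of nodes. Javanmard and Montanari [4] analyze a semidefinite program on sufficiently dense random geometric graphs. The estimates of [5] apply near a given framework and do not exclude distant realizations. The landscape theorems of [6], [7] concern exact and complete measurements. General separation bounds for polynomial systems [8] are doubly exponential in the number of variables. We know of no singly exponential threshold that holds under global rigidity alone.

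This paper proves such a threshold in every dimension, for positions perturbed at random as in smoothed analysis [9]. In the plane, its exponent has the optimal order. We first make quantitative Connelly's argument [10] that equivalent frameworks share their stresses, using a Sard-type estimate in the manner of Yomdin [11]. In the plane we then extend Tanigawa's vertex removal lemma [12] to vertices whose removal leaves one degree of freedom. At least half of the vertices can then be treated, so a constant fraction of the network can be eliminated in each round.

## II. Problem Formulation

### A. Noiseless SNL problem

Fix a dimension $n\ge2$. There are $N\ge1$ non-anchor nodes $\mathcal N_s$ and $M$ anchors $\mathcal N_a$, with $\bar N=N+M$ and true positions $x_i^\star\in[0,1]^n$. The graph $\mathcal G$ has sensor–sensor edges $\mathcal E_{ss}$, sensor–anchor edges $\mathcal E_{as}$, and all anchor–anchor edges.

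**Assumption 1.** $\mathcal G$ is generically globally rigid in $\mathbb R^n$, and $M\ge n+1$.

Let $\boldsymbol x^\star\in\mathbb R^{nN}$ collect the true non-anchor positions. For a profile $\boldsymbol x\in\mathbb R^{nN}$, let $r^0(\boldsymbol x)$ have entries $\|x_i-x_j\|^2-d_{ij}^{\star2}$ on $\mathcal E_{ss}$ and $\|x_i-x_l^\star\|^2-d_{il}^{\star2}$ on $\mathcal E_{as}$, where $d^\star$ denotes true distances. The noiseless problem is $r^0(\boldsymbol x)=0$. Let $R_r=\frac12Dr^0(\boldsymbol x^\star)$ be the reduced rigidity matrix, and let $s$ be its smallest singular value.

### B. Noisy SNL problem

The available data are
$$x_l=x_l^\star+\epsilon_l,\qquad d_{ij}^2=d_{ij}^{\star2}+\mu_{ij},\qquad d_{il}^2=\|x_i^\star-x_l\|^2+e_{il}.$$
By the law of cosines, this is the model of [1]. Define $r(\boldsymbol x)$ like $r^0(\boldsymbol x)$, but from these data, and put $\nu=(\|\boldsymbol\mu\|^2+\|\boldsymbol e\|^2)^{1/2}$. The noisy problem $r(\boldsymbol x)=0$ is overdetermined and usually has no solution.

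### C. Potential game formulation

Player $i\in\mathcal N_s$ chooses $x_i$ in a compact convex set $\Omega_i\ni x_i^\star$. Its cost $J_i$ is the sum of the squared entries of $r$ on the edges at $i$. The function $\Phi=\|r\|^2$ is an exact potential on $\boldsymbol\Omega=\prod_i\Omega_i$.

**Definition 1.** A profile is an *NE* if no player can lower its cost by a unilateral deviation. It is a *local NE* if this holds for all sufficiently small deviations. It is an *optimal NE* if it minimizes $\Phi$ on $\boldsymbol\Omega$.

### D. Existence, uniqueness, and errors of the solution

The statements in [1] assert uniqueness of the NE, while the proofs concern the optimal NE. The two notions differ, even without noise.

**Example 1.** Take the complete graph in the plane, with distinct anchors on a line and $N\ge2$ sensors off it. Let $\boldsymbol\Omega$ contain $\boldsymbol x^\star$ and its mirror image $\boldsymbol y$ in its interior. These are the only zeros of $\Phi$. Surround them by closed balls $U$ and $U'$, so small that no unilateral deviation leads from $U'$ to $U$. After a small generic perturbation of the true positions, $\Phi(\boldsymbol y)$ is still below every value of $\Phi$ outside $U\cup U'$. A minimizer of $\Phi$ on $U'$ is therefore a second NE.

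The example also shows that no threshold works for all generic positions, since $\Phi(\boldsymbol y)$ can be arbitrarily small. We therefore draw the true positions of all nodes uniformly from an arbitrary axis-parallel cube $\mathcal Q\subseteq[0,1]^{n\bar N}$ of side $\sigma$. The noise may depend on the positions in any way. We ask two questions.

(i) Up to what noise level is the optimal NE unique and accurate, whatever the graph?

(ii) How can it be distinguished from the other equilibria?

## III. Existence and Uniqueness of NE

For $\eta\in(0,1)$ put
$$T=\frac{\bar N}{\sigma\eta},\qquad \kappa=\begin{cases}T^{C\bar N},&n=2,\\ T^{C\bar N^2},&n\ge3,\end{cases}\qquad \delta=\frac1{20\bar N\kappa^2},$$
where $C$ is a sufficiently large constant depending only on $n$. The first result is a global growth estimate for the noiseless potential. It is proved in Appendix B.

**Theorem 1.** *Under Assumption 1, with probability at least $1-\eta$,*
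$$\|\boldsymbol x-\boldsymbol x^\star\|\le\kappa\,\|r^0(\boldsymbol x)\|\qquad\text{for all }\boldsymbol x\in\mathbb R^{nN}.\tag{1}$$

The main theorem is deduced from it in Appendix C.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\eta$, the following hold simultaneously for all errors with $\|\boldsymbol\mu\|^2+\|\boldsymbol e\|^2+\|\boldsymbol\epsilon\|^2\le\delta^2$.*

*i) There is a unique optimal NE $\boldsymbol x^\Diamond$. It is the only local NE with $\Phi\le\delta^2$.*

*ii) $\|\boldsymbol x^\Diamond-\boldsymbol x^\star\|\le2\nu/s\le4\kappa\nu$.*

*iii) Every profile, and hence every NE, satisfies $\|\boldsymbol x-\boldsymbol x^\star\|\le2\kappa\big(\sqrt{\Phi(\boldsymbol x)}+\nu\big)$.*

If the noisy problem has a solution, it equals $\boldsymbol x^\Diamond$. If only the anchors are inaccurate, then $\boldsymbol x^\Diamond=\boldsymbol x^\star$. The test $\Phi\le\delta^2$ uses no knowledge of the true positions. For fixed $\sigma$ and $\eta$, measurements accurate to $O(\bar N\log\bar N)$ bits suffice on every generically globally rigid graph in the plane.

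In [1] the edges are determined by a sensing radius $R_s$, so the graph depends on the positions. This case is covered as well.

**Corollary 1.** *Let $\mathcal E_{ss}$ and $\mathcal E_{as}$ consist of the pairs at true distance at most $R_s$. After increasing $C$, the probability that Assumption 1 holds but the conclusions of Theorems 1 and 2 fail is at most $\eta$.*

*Proof.* Divide $\mathcal Q$ into cubes of side $\sigma'$. If the graph is not constant on one of them, some distance is within $2\sqrt n\,\sigma'$ of $R_s$ throughout that cube. Such cubes have total probability $O(\bar N^2\sigma'/\sigma^n)$, which is at most $\eta/2$ for a suitable $\sigma'=T^{-O(1)}$. On each remaining cube where Assumption 1 holds, apply the theorems with $\eta/2$. ∎

## IV. A Worst-Case Example

We test the threshold on an explicit planar family. Take the equilateral triangle
$$c_0=(\tfrac14,\tfrac12),\qquad c_1=(\tfrac12,\tfrac12+\tfrac{\sqrt3}4),\qquad c_2=(\tfrac34,\tfrac12),$$
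with corner and anchor indices read modulo 3. Center $\mathcal Q$ at the configuration with anchor $a_j$ at $c_j$ and sensor $i$ at $c_i$. Let $\Omega_i=[0,1]^2$.

Join the sensors in the path $1,2,\dots,N$, and join sensor $i$ to $a_{i+1}$. Join sensor 1 also to $a_0$. Finally, add a *closing edge* from sensor $N$ to a second anchor, chosen so that $a_1$ is one of its two anchors. A flip of sensor 1 is damped by a factor $O(\sigma)$ at each step along the path. This gives the next result, proved in Appendix D.

**Theorem 3.** *There are absolute constants $c,\sigma_0>0$ such that the following holds for $N\ge2$ and $\sigma\le\sigma_0$. The graph above satisfies Assumption 1. For every configuration in $\mathcal Q$, each of the following is caused by some error of size at most $(c\sigma)^{N-1}$ on the closing edge alone:*

*i) an optimal NE at distance at least $1/2$ from $\boldsymbol x^\star$;*

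*ii) two distinct optimal NEs.*

If $\sigma\le\min\{\sigma_0,c^{-2},\eta/\bar N\}$, then $T\le\sigma^{-2}$ and $c\sigma\le\sqrt\sigma$. In this range, Theorems 2 and 3 show that the worst-case planar threshold, over all graphs satisfying Assumption 1 and all cubes, is $\sigma^{\Theta(\bar N)}$.

## V. Concluding Remarks

Generic global rigidity alone guarantees a singly exponential noise threshold at most configurations. In the plane, its exponent has the optimal order for small $\sigma$.

Two gaps remain. For fixed small $\sigma$ and fixed $\eta$, the required planar precision lies between $\Omega(\bar N)$ and $O(\bar N\log\bar N)$ bits. For $n\ge3$, we do not know whether the exponent $\bar N^2$ is needed. We make no claim about computing $\boldsymbol x^\Diamond$ efficiently.

## Appendix A. Graph Theory

Let $H=(V,E)$ have $k$ vertices. For $p,\xi\in\mathbb R^{nk}$ and $ij\in E$, put
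$$m(\xi)_{ij}=\|\xi_i-\xi_j\|^2,\qquad (R(p)\xi)_{ij}=(p_i-p_j)\cdot(\xi_i-\xi_j).$$
A *flex* is an element of $\ker R(p)$. It is *trivial* if it has the form $\xi^0_i=Sp_i+b$ with $S$ skew. In that case, for every $\xi$,
$$m(\xi+\xi^0)-m(\xi)=R(p)(2S^T\xi+S^TSp)\in\operatorname{Im}R(p),\tag{2}$$
where $S$ acts at each vertex. A *stress* is a vector $\omega\perp\operatorname{Im}R(p)$. Its *stress matrix* $\Psi$ is the Laplacian with weights $\omega$. Rank, independence and circuits refer to the rows of $R(p)$ at generic $p$. A pair of vertices is *linked* if adding it as an edge does not raise the rank.

We use the following known facts. Rigidity and global rigidity of graphs are meant generically.

- **(G1)** If $H$ is globally rigid in $\mathbb R^n$ and $k\ge n+2$, then at generic $p$ some stress matrix has as its kernel exactly the affine functions of $p$ [13].
- **(G2)** In the plane, a globally rigid graph with $k\ge4$ is 3-connected and stays rigid after any edge is deleted [14]. Any two of its edges lie in a common circuit [15]. Subdividing an edge and joining the new vertex to a third vertex preserves global rigidity [10], [15].
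- **(G3)** In the plane, a circuit on $j$ vertices is rigid and has $2j-2$ edges. The *rigid components* of a graph are the vertex sets of its maximal rigid subgraphs. They are the maximal sets of pairwise linked vertices, two of them share at most one vertex, and the rank of a graph without isolated vertices is $\sum_K(2|K|-3)$, summed over components [15], [16].
- **(G4)** An edge-minimal globally rigid graph in the plane with $k\ge4$ has at most $3k-6$ edges [17].

For the rest of this appendix, $H$ is globally rigid in the plane and $k\ge4$. Let
$$f(v)=2(k-1)-3-\operatorname{rank}(H-v)$$
be the number of degrees of freedom of $H-v$. Let $\mathbf 1_v\in\mathbb R^E$ be the indicator of the edges at $v$.

**Lemma 1.** *We have $\sum_vf(v)\le k-4$. Hence at least $k/2$ vertices have $f(v)\le1$.*

*Proof.* We use an ear decomposition, as in [15]. We grow a set $U$ such that $H[U]$ is rigid and its function $f_U$ has sum at most $|U|-4$. Start with the vertex set of a circuit $Z$. There $f_U(v)\le\deg_Z(v)-3$, and these bounds sum to $|U|-4$.

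If $U\ne V$, use (G2) to choose a circuit $Z$ that meets both $E(U)$ and its complement, with $Z'=Z\setminus E(U)$ minimal. Then $Z'$ is a circuit of the matroid obtained by contracting $E(U)$. Let $U'=U\cup V(Z)$ have $t\ge1$ new vertices. Since $H[U]\cup Z$ is rigid, $|Z'|=2t+1$.

Let $d_v$ be the degree of $v$ in $Z'$. The edges of $Z'$ that avoid $v$ add rank $\min\{2t,2t+1-d_v\}$ to $E(U)$, and at least as much to $E(U-v)$. Therefore
$$f_{U'}(v)\le f_U(v)+\max\{0,d_v-1\}\quad(v\in U),\qquad f_{U'}(v)\le d_v-3\quad(v\notin U).$$
Rigid graphs are 2-connected, so at least two vertices of $U$ have $d_v\ge1$. The sum thus grows by at most $2(2t+1)-3t-2=t$. ∎

**Lemma 2.** *At generic $p$, $\mathbf 1_v\notin\operatorname{Im}R(p)$.*

*Proof.* Otherwise $R(p)\xi(p)=\mathbf 1_v$ has a smooth solution near a generic point. Differentiate in a direction $\zeta$ and pair with a stress $\omega$. This gives $\omega\cdot R(\zeta)\xi=0$ for all $\zeta$, that is, $\Psi\xi=0$. By (G1), $\xi_i=Ap_i+b$. The quadratic form $z\cdot Az$ then vanishes on the edge vectors of $H-v$, which have at least three directions. So the form is zero. But it equals 1 on the edges at $v$. ∎

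Suppose that $f(v)=1$, and let $w$ be a nontrivial flex of $H-v$. By Cramer's rule, we may take $w$ to vanish at both ends of a fixed edge and to have minors of $R(p)$ as its other entries. On a rigid component $K_\pm$ of $H-v$, the flex $w$ agrees with an infinitesimal rigid motion of the plane. Let $w^\pm$ be the velocity of that motion at the point $p_v$. Extend $w$ to $\bar w$ by $\bar w_v=(w^++w^-)/2$, and put
$$\pi=m(\bar w)-\tfrac14\|w^+-w^-\|^2\,\mathbf 1_v.\tag{3}$$
By (2), whether $\pi\in\operatorname{Im}R(p)$ does not depend on the choice of $w$.

**Lemma 3.** *Let $f(v)=1$. Let $K_+\ne K_-$ be rigid components of $H-v$ that each contain at least two neighbors of $v$ and together contain all of them. Then one of the following holds:*

*a) some vertex of degree three in $H$ has two neighbors in $H-v$ that are not linked in $H-v$;*

*b) $\pi\notin\operatorname{Im}R(p)$ at generic $p$.*

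*Proof.* We begin with a count in the style of [16]. Take the rigid components of $H-v$, and add $v$ to $K_+$ and $K_-$. The resulting sets $X$ are proper subsets of $V$, induce rigid subgraphs, and cover $E$. By (G3), $\sum_X(2|X|-3)=(2k-6)+4=2k-2$.

Call $X$ *large* if $|X|\ge3$. Call a vertex a *pin* if it lies in at least two of the sets. Let $k_X$ be the number of pins in $X$, and $k_0$ the total number of pins. Removing the other vertices from the count gives $\sum_X(2k_X-3)=2k_0-2$. By 3-connectivity, $k_X\ge3$ for large $X$, and $k_X=2$ otherwise. If the pin $u$ lies in $\alpha_u$ large sets and $\beta_u$ others, it follows that
$$\sum_u(\alpha_u+\beta_u/2)\le2k_0-2.$$
All degrees are at least three, so some pin $u$ has $(\alpha_u,\beta_u)=(0,3)$ or $(1,1)$. We have $u\ne v$, since $\alpha_v=2$.

In the case $(0,3)$, $u$ has degree three and is not adjacent to $v$. If two of its neighbors were linked in $H-v$, their component would be large and contain $u$. So a) holds.

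In the case $(1,1)$, all edges at $u$ lie in one large set $X$, except for one edge $uz$. Normalize $w$ to vanish on the component $K=X\setminus\{v\}$. Since $z\notin K$, we have $w_z\ne0$. By (3), $\pi$ vanishes on the edges of $H[X]$, also when $v\in X$, and $\pi_{uz}=\|w_z\|^2$.

Let $p^\lambda$ be obtained from a generic $p$ by moving $p_u$ to $p_z+\lambda(p_u-p_z)$. The same $w$ is a flex at $p^\lambda$, with the same $w^\pm$ and the same $\pi$. For $\lambda$ near 1, all subgraphs keep their generic rank. So if b) fails, we can solve $R(p^\lambda)\chi^\lambda=\pi$ for all such $\lambda$. Since $H[X]$ is rigid, we may take $\chi^\lambda=0$ on $X$.

Now $\chi^\lambda-\chi^1$ is a flex of $H-uz$ at $p$ that vanishes on $X$. It is zero by (G2). The row $uz$ then reads
$$\lambda\,(p_z-p_u)\cdot\chi^1_z=\|w_z\|^2\ne0$$
for all $\lambda$ near 1, which is impossible. ∎

## Appendix B. Proof of Theorem 1

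Let $H$ be a connected graph on $k\le\bar N$ vertices, and let $p$ be uniform in a cube of side $\sigma$ in $[0,1]^{nk}$. Put $\Lambda=T^k$. Given $\tau>0$, we use the following conventions. All constants depend only on $n$.

- $a\lesssim b$ means $a\le\Lambda^{O(1)}b$. For example, $k^{O(k)}\lesssim1$ and $\sigma^{-nk}\lesssim1$.
- $a\approx b$ means $\|a-b\|\lesssim\tau$, and $a\simeq b$ means $\|a-b\|\lesssim\sqrt\tau$.
- $\tau$ is *small* if $\tau\le\Lambda^{-C'}$ for a sufficiently large constant $C'$.
- A statement holds for *typical* $p$ if it fails with probability at most $1/T$. The exceptional set may depend on $\tau$.

For each graph we discard $k^{O(1)}$ events. Each can be given probability $T^{-c}$, for any constant $c$, by enlarging the implied constants. Their union therefore has probability at most $1/T$.

Put $g_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2$. Call $q$ *$\tau$-equivalent* to $p$ if $|g_{ij}|\le\tau$ on $E$. In that case $|g_{ij}|\le k^2(n+\tau)$ for all pairs. So a bound $|g_{ij}|\lesssim\tau$ needs proof only for small $\tau$.

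**Lemma 4.** *A nonzero integer polynomial $\varphi$ of degree $d$ satisfies $\Pr(|\varphi(p)|<\theta^d)\le2d\theta/\sigma$ for $0<\theta\le1$.*

*Proof.* Let $\varphi$ have degree $d_1$ in the first variable, with leading coefficient $\varphi_1$ of degree at most $d-d_1$. Fix the other variables. Except with probability $2d_1\theta/\sigma$, the first variable is at distance at least $\theta$ from every complex root, and then $|\varphi|\ge|\varphi_1|\theta^{d_1}$. Induct on the number of variables. ∎

Thus a prescribed $\varphi$ of degree $d\le k^{O(1)}$ typically satisfies $|\varphi(p)|\ge T^{-O(d)}$. In particular, all distances and triangle areas are $\gtrsim1$. Applying this to a maximal nonzero minor, and inverting the corresponding submatrix by Cramer's rule, gives two consequences for typical $p$.

- **(P1)** A prescribed submatrix of $R(p)$ has its generic rank, and its nonzero singular values are $\gtrsim1$.
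- **(P2)** Let a prescribed vector have integer polynomial entries of degree $O(k)$ and size $\lesssim1$. If it lies outside $\operatorname{Im}R(p)$ generically, its distance from $\operatorname{Im}R(p)$ is $\gtrsim1$.

For (P2), the minor is taken in $R(p)$ with the vector appended as a column. The next lemma says that approximate equivalence can be differentiated twice.

**Lemma 5.** *Let $H$ be rigid in $\mathbb R^n$, let $A$ be a clique with $n\le|A|<k$, and let $\tau$ be small. For typical $p$, the following holds. For each $\tau$-equivalent $q^0$ with $q^0_A=p_A$, there are $q\approx q^0$ with $q_A=p_A$ and a linear map $L$ with $\|L\|\lesssim1$ such that, for $\|\zeta\|\le1$ and $\xi=L\zeta$:*

*a) $R(q)\zeta\approx R(p)\xi$;*

*b) $\operatorname{dist}\big(m(\zeta)-m(\xi),\operatorname{Im}R(p)\big)\lesssim\tau$;*

*c) every pair $ij$, adjacent or not, with $|g_{ij}|\le\tau^{1/3}$ satisfies*
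$$|(q_i-q_j)\cdot(\zeta_i-\zeta_j)-(p_i-p_j)\cdot(\xi_i-\xi_j)|\lesssim\tau^{1/3}.$$

*Proof.* The $d=n(k-|A|)$ columns of $R$ outside $A$ are generically independent. Choose a set $B$ of $d$ edges on which they remain independent. For $q_A=p_A$, let $F(q)\in\mathbb R^d$ list the squared lengths on $B$. Let $D(q)$ be its Jacobian determinant in the $d$ free coordinates. Typically $|D(p)|\gtrsim1$.

Every vertex is connected to $A$ through $B$. So all $q$ with $\|F(q)-F(p)\|_\infty\le1$ lie in a fixed box $W$ of side $O(k)$. Call $q$ a *companion* of $p$ if $q_A=p_A$, $F(q)=F(p)$ and $D(q)\ne0$.

*Step 1: $q^0$ is near a companion.* Fix $p_A$ and $\gamma\in(0,1)$. Put
$$S_j=F(\{q\in W:D(q)^2\le\gamma^2\})+\big([-\gamma,\gamma]^j\times\{0\}^{d-j}\big).$$
The area formula gives $\operatorname{vol}S_0\lesssim\gamma$.

By Milnor's theorem [18], a subset of $\mathbb R^\ell$ defined by non-strict polynomial inequalities whose degrees sum to $\Delta$ has at most $(2+\Delta)^\ell$ components. The intersection of $S_j$ with a line is a continuous image of such a set, with $\ell,\Delta=O(k)$. It therefore consists of $k^{O(k)}$ intervals. Since $S_j$ lies in a box of side $k^{O(1)}$, Fubini's theorem gives $\operatorname{vol}S_{j+1}\le\operatorname{vol}S_j+\gamma k^{O(k)}$. Hence $\operatorname{vol}S_d\lesssim\gamma$.

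By Bézout's theorem, each value of $F$ has at most $2^d$ regular preimages. By the area formula, the $p$ that satisfy our lower bound on $|D(p)|$ and have $F(p)\in S_d$ have probability $\lesssim\gamma$. Choose $\gamma=\Lambda^{-O(1)}$ so that this event can be discarded.

For the remaining $p$ and $\tau\le\gamma$, every $q^0$ has $|D(q^0)|>\gamma$. So the Jacobian of $F$ at $q^0$ has an inverse of norm $\lesssim1$. As $\tau$ is small, the Newton–Kantorovich theorem gives a companion $q\approx q^0$.

*Step 2: small functions have small derivatives.* Each companion extends locally to a smooth branch $q(p)$, where now all coordinates of $p$ vary. Consider functions $h=\varphi(p,q)/D(q)^j$ with $\deg\varphi=O(k)$ and $j=O(1)$. By implicit differentiation, their derivatives along branches have the same form. We claim that, for prescribed $h$ and $\theta>0$, typically
$$|h|\le\theta\ \Longrightarrow\ \|\nabla h\|\lesssim\theta\qquad\text{at every companion of }p.\tag{4}$$

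To see this, restrict $p$ to a coordinate line with parameter $t$. Call a pair $(t,q)$, with $q$ a companion, *bad* if $|h|\le\theta$ and $|\partial_th|>\Gamma\theta$. A bad pair with $h=y$ is a nondegenerate solution of the square system $F(q)=F(p)$, $\varphi=yD^j$. By Bézout's theorem, there are at most $\Delta=2^dO(k)$ of these for each $y$. So the integral of $|\partial_th|\,dt$ over all bad pairs is at most $2\theta\Delta$. The parameters of bad pairs thus have measure at most $2\Delta/\Gamma$. Fubini's theorem with a suitable $\Gamma=\Lambda^{O(1)}$ proves (4).

*Step 3: conclusion.* Apply (4) to the coordinates of $q$, to the $g_{ij}$ with $ij\in E$, and then to the first derivatives of these functions. At the companion from Step 1, the first and second derivatives of $q$ are then $\lesssim1$, and those of the $g_{ij}$ with $ij\in E$ are $\lesssim\tau$. Apply (4) also to every $g_{ij}$ with $\theta=\tau^{1/3}$.

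If $\zeta$ is the derivative of $q(p)$ in the direction $\xi$, then $\zeta_A=\xi_A$, and $R(q)\zeta=R(p)\xi$ on $B$. Since $|D(p)|\gtrsim1$, this gives $\|\xi\|\lesssim\|\zeta\|$. So the differential of $q(p)$ has an inverse $L$ with $\|L\|\lesssim1$.

The first derivatives of the $g_{ij}$ along $p+t\xi$ give a) and c). The second derivatives give $m(\zeta)+R(q)\zeta'-m(\xi)\approx0$ for some $\zeta'$ with $\|\zeta'\|\lesssim1$. Applying a) to $\zeta'$ gives b). ∎

We now specialize to the plane. For $f(v)=0$, the next lemma is a quantitative form of [12, Lemma 4.1].

**Lemma 6.** *Let $H$ be globally rigid in the plane, with $k\ge4$, and let $\tau>0$. For typical $p$, every $\tau$-equivalent $q$ has $|g_{ij}|\lesssim\tau$ whenever $i,j$ are neighbors of a vertex $v$ with $f(v)\le1$.*

*Proof.* We may assume that $\tau$ is small. After an isometry and a displacement $\lesssim\tau$, $q$ agrees with $p$ on the ends $A$ of a fixed edge. Enlarge $\tau$ accordingly, and replace $q$ by the configuration from Lemma 5. Let $\mathcal N_v$ be the set of neighbors of $v$, and put $P_j=p_v-p_j$ and $Q_j=q_v-q_j$.

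*Step 1: moving $q_v$ alone.* For $b\in\mathbb R^2$ with $\|b\|\le1$, let $b^v$ be the vector equal to $b$ at $v$ and zero elsewhere. By Lemma 5a) and (P1), $Lb^v$ is within $\lesssim\tau$ of a flex on $H-v$. Project onto the flexes and subtract a trivial motion. We obtain a vector $\xi(b)$, linear in $b$ and of norm $\lesssim1$, that equals $t(b)w$ on $V-v$ and $a(b)$ at $v$. Here $w$ is the polynomial flex of Appendix A, and we set $t=0$, $w=0$ if $f(v)=0$.

By (2), the conclusions of Lemma 5 hold for the pair $\zeta=b^v$, $\xi=\xi(b)$. In particular,
$$b\cdot Q_j\approx(a(b)-t(b)w_j)\cdot P_j\qquad(j\in\mathcal N_v).\tag{5}$$
So there is a matrix $G$ with $\|G\|\lesssim1$ and $\|Q_j-GP_j\|\lesssim\tau+\|t\|$. The relations $\|Q_j\|^2\approx\|P_j\|^2$ for three neighbors give a linear system for $G^TG-I$. Its determinant is a constant times the product of the three $\det(P_i,P_j)$, so it is $\gtrsim1$. Thus $\|G^TG-I\|\lesssim\tau+\|t\|$, and
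$$|g_{ij}|\lesssim\tau+\|t\|\qquad(i,j\in\mathcal N_v).\tag{6}$$
This settles all vertices with $f(v)=0$. By (G2), these include all vertices of degree three. From now on, $f(v)=1$.

*Step 2: the star of $v$ is folded along a line.* Choose a unit vector $b$ with $t(b)=0$, and put $a=a(b)$. Then $m(b^v)-m(\xi(b))=(1-\|a\|^2)\mathbf 1_v$. Lemma 5b), Lemma 2 and (P2) give $\|a\|\approx1$.

Let $a^\perp,b^\perp$ be unit normals to $a,b$. Put $y_j=a^\perp\cdot P_j$ and $Y_j=b^\perp\cdot Q_j$. By (5), $b\cdot Q_j\approx a\cdot P_j$, so $Y_j^2\approx y_j^2$. Since triangle areas are $\gtrsim1$, we have $|y_j|\gtrsim1$ for all $j$ except possibly one, say $j_0$. Let $\mathcal N_+$ consist of the neighbors with $y_jY_j\ge0$, and $\mathcal N_-$ of the others. For $j\in\mathcal N_\pm$,
$$Y_j\simeq\pm y_j,\qquad\text{and}\qquad Y_j\approx\pm y_j\ \text{ if }j\ne j_0.\tag{7}$$

*Step 3: one side has at most one vertex.* Reversing $a^\perp$ if necessary, suppose that $Y_j\simeq y_j$ for all but at most one $j$. The vector $R(q)(b^\perp)^v-R(p)(a^\perp)^v$ has entries $Y_j-y_j$ on the edges at $v$ and is zero elsewhere. By Lemma 5a), it is within $\lesssim\tau$ of $\operatorname{Im}R(p)$. Every edge lies in a circuit, so by (P2) each coordinate vector of $\mathbb R^E$ is at distance $\gtrsim1$ from $\operatorname{Im}R(p)$. Hence a bound $\theta\ge\tau$ on all but one of these entries gives a bound $\lesssim\theta$ on the last.

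It follows that $Y_j\simeq y_j$ for every $j$. For $j\ne j_0$, the relations $Y_j^2\approx y_j^2$ and $|y_j|\gtrsim1$ improve this to $Y_j\approx y_j$. The same argument then gives $Y_{j_0}\approx y_{j_0}$. So one orthogonal map takes each $P_j$ to within $\lesssim\tau$ of $Q_j$, as required.

*Step 4: both sides cannot have two vertices.* Suppose that $|\mathcal N_+|,|\mathcal N_-|\ge2$. Choose $i\in\mathcal N_+$ and $j\in\mathcal N_-$, both different from $j_0$. Then $g_{ij}\approx4y_iy_j$, so $|g_{ij}|\gtrsim1$. By (6), $t_1=t(b^\perp)$ satisfies $|t_1|\gtrsim1$.

Every pair $ij$ in $V-v$ with $g_{ij}\simeq0$ is now linked in $H-v$. Indeed, Lemma 5c) with $\zeta=(b^\perp)^v$ gives
$$|(p_i-p_j)\cdot(w_i-w_j)|\lesssim\tau^{1/3}.$$
The left side is the absolute value of an integer polynomial of degree $O(k)$. As $\tau$ is small, Lemma 4 forces this polynomial to vanish identically.

This has two consequences. First, alternative a) of Lemma 3 is excluded, by Step 1 applied to vertices of degree three. Second, by (7), each of $\mathcal N_\pm$ lies in a rigid component $K_\pm$ of $H-v$.

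For $j\in K_\pm$ we have $w_j\cdot P_j=w^\pm\cdot P_j$. Apply (5) with $b^\perp$, together with (7), to two vertices of each $\mathcal N_\pm$. This gives $a(b^\perp)-t_1w^\pm\simeq\pm a^\perp$. Therefore
$$\xi(b^\perp)\simeq t_1\bar w,\qquad\tfrac14t_1^2\|w^+-w^-\|^2\simeq1.$$
In particular, $K_+\ne K_-$. Also $m(\xi(b^\perp))-\mathbf 1_v\simeq t_1^2\pi$, so Lemma 5b) gives $\operatorname{dist}(\pi,\operatorname{Im}R(p))\lesssim\sqrt\tau$.

On the other hand, Lemma 3b) holds. Each $w^\pm$ is a polynomial vector divided by one squared distance. After these denominators and the factor 4 are cleared, (P2) applies to $\pi$. There are only $k^{O(1)}$ choices of $(v,K_+,K_-)$, so typically $\operatorname{dist}(\pi,\operatorname{Im}R(p))\gtrsim1$. This is a contradiction. ∎

**Lemma 7.** *There is an absolute constant $C_0$ with the following property. Let $H$ be globally rigid in the plane, with $3\le k\le\bar N$, and let $\tau>0$. With probability at least $1-(k-3)/T$, every $\tau$-equivalent $q$ has $|g_{ij}|\le T^{C_0k}\tau$ for all pairs.*

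*Proof.* We induct on $k$. For $k=3$ the graph is complete. For $k\ge4$ we may assume that $H$ is edge-minimal. By Lemma 1 and (G4), the vertices with $f(v)\le1$ induce a graph with at least $k/2$ vertices and average degree at most 12. It has an independent set $I$ with $|I|\ge k/26$.

Form $H'$ by deleting $I$ and making each $\mathcal N_v$, $v\in I$, a clique. A realization equivalent to a generic one on $H'$ is congruent to it on each of these cliques, so it extends to an equivalent realization of $H$. Thus $H'$ is globally rigid. It has $k'$ vertices, with $3\le k'\le25k/26$.

By Lemma 6, $q$ is $\tau_1$-equivalent to $p$ on $H'$, where $\tau_1=\Lambda^{C_1}\tau$. By induction, $|g_{ij}|\le\tau_2=T^{C_0k'}\tau_1$ on all pairs in $V\setminus I$.

It remains to extend this bound to $I$, and we may assume that $\tau_2$ is small. Triangle areas are $\gtrsim1$, so an isometry aligns one triangle of $q$ in $V\setminus I$ with that of $p$, up to $\lesssim\tau_2$. Suppose a vertex has $|g|\le\tau_2$ to three aligned vertices. Subtracting its three distance equations gives a linear system with determinant $\gtrsim1$, so it too is aligned up to $\lesssim\tau_2$. Apply this first to $V\setminus I$ and then to $I$. We get $|g_{ij}|\le\Lambda^{C_2}\tau_2$ for all pairs.

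The constants $C_1,C_2$ do not depend on $C_0$, so $C_0=26(C_1+C_2)$ closes the induction. The failure probability is at most $1/T+(k'-3)/T\le(k-3)/T$. ∎

*Proof of Theorem 1.* Take $H=\mathcal G$ and $k=\bar N$, and let $p$ be the true configuration. Let $q^0$ consist of $\boldsymbol x$ and the true anchors. Put $h=\boldsymbol x-\boldsymbol x^\star$, extended by zero on the anchors. We claim that for each prescribed small $\tau$, with probability at least $1-\bar N/T\ge1-\eta$,
$$s\ge1/\Gamma,\qquad\text{and}\qquad\|r^0(\boldsymbol x)\|\le\tau\ \Longrightarrow\ \|h\|\le\Gamma\tau.\tag{8}$$
Here $\Gamma=T^{O(k)}$ for $n=2$ and $\Gamma=T^{O(k^2)}$ for $n\ge3$, independently of $\tau$. The bound on $s$ is (P1). For $n=2$, the implication follows from Lemma 7 and the distance equations to three anchors.

Let $n\ge3$. Cramer's rule gives stresses with integer polynomial entries, of degree $O(k)$ and size $\lesssim1$, that span the generic stress space. An affine function that vanishes on the anchors is zero. So by (G1), the stress matrix of a general linear combination of these stresses has a nonzero $N\times N$ minor in its non-anchor columns. This minor has degree $N$ in the coefficients of the combination. It therefore remains a nonzero polynomial in $p$ for some choice of coefficients in $\{0,\dots,N\}$. Fix this stress $\omega$ and its matrix $\Psi$.

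The minor has degree $O(k^2)$ in $p$, so it is typically at least $T^{-O(k^2)}$ in absolute value. Since $\|\Psi\|\lesssim1$, the non-anchor columns of $\Psi$ have smallest singular value at least $T^{-O(k^2)}$. Now apply Lemma 5 with $A=\mathcal N_a$. Part a) gives $R(q)^T\omega\approx0$, that is, $\Psi(q-p)\approx0$. As $q-p$ vanishes on the anchors and $q\approx q^0$, (8) follows.

Enlarge $\Gamma$ so that $\tau=1/(\bar N\Gamma^2)$ is small, and use this $\tau$. We have $r^0(\boldsymbol x)=2R_rh+m(h)$ and $\|m(h)\|\le\bar N\|h\|^2$. If $\|r^0\|\le\tau$, then (8) gives $\bar N\|h\|\le s$, and so
$$\|r^0\|\ge s\|h\|\ge\|h\|/\Gamma.$$
If $\|r^0\|>\tau$, summing edge lengths along paths to the anchors gives
$$\|h\|\le\bar N^2\big(2\sqrt n+\|r^0\|^{1/2}\big)\le\bar N^2(2\sqrt n+1)\,\|r^0\|/\tau.$$
In both cases (1) holds. ∎

## Appendix C. Proof of Theorem 2

Assume (1). Letting $\boldsymbol x\to\boldsymbol x^\star$ shows that $s\ge1/(2\kappa)$. With $h=\boldsymbol x-\boldsymbol x^\star$, expanding the squares gives
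$$r(\boldsymbol x)=r^0(\boldsymbol x)-(\boldsymbol\mu,\boldsymbol e)-E_\epsilon h,$$
where $(E_\epsilon h)_{il}=2h_i\cdot\epsilon_l$ on $\mathcal E_{as}$ and $E_\epsilon h=0$ on $\mathcal E_{ss}$. We have $\|E_\epsilon h\|\le2\delta\|h\|$. So (1) gives $\|h\|\le\kappa(\sqrt{\Phi(\boldsymbol x)}+\nu+2\delta\|h\|)$. Since $2\kappa\delta\le\frac12$, this proves iii).

Let $\boldsymbol x,\boldsymbol y\in\boldsymbol\Omega$ both have $\Phi\le\delta^2$. Put $u=\boldsymbol y-\boldsymbol x$ and $\Delta=r(\boldsymbol y)-r(\boldsymbol x)$. By iii), their midpoint is $\boldsymbol x^\star+\bar h$ with $\|\bar h\|\le4\kappa\delta$. Extend $u$ and $\bar h$ by zero on the anchors. Then $\Delta=2R_ru-E_\epsilon u+2R(\bar h)u$ and $\|R(\bar h)u\|\le\bar N\|\bar h\|\|u\|$. Hence
$$\|\Delta\|\ge(2s-2\delta-8\bar N\kappa\delta)\|u\|\ge s\|u\|.\tag{9}$$

Suppose that both profiles are local NEs. Since each $\Omega_i$ is convex, summing the players' first-order conditions gives
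$$r(\boldsymbol x)\cdot(\Delta-m(u))\ge0\ge r(\boldsymbol y)\cdot(\Delta+m(u)).$$
Therefore
$$\|\Delta\|^2\le-(r(\boldsymbol x)+r(\boldsymbol y))\cdot m(u)\le2\delta\bar N\|u\|^2=\frac{\|u\|^2}{10\kappa^2}.$$
Together with (9) and $s^2\ge1/(4\kappa^2)$, this forces $u=0$.

An optimal NE exists by compactness. Every optimal NE is a local NE with $\Phi\le\Phi(\boldsymbol x^\star)=\nu^2\le\delta^2$. This proves i). Finally, apply (9) to $\boldsymbol x^\star$ and $\boldsymbol x^\Diamond$. Here $\|\Delta\|\le2\nu$, which proves ii). ∎

## Appendix D. Proof of Theorem 3

Start with the complete graph on the three anchors and sensor 1. Subdivide the edge from sensor 1 to $a_1$ by sensor $N$, and join $N$ to its other anchor. Then insert sensors $2,\dots,N-1$ along the path, joining each $i$ to $a_{i+1}$. By (G2), the graph is globally rigid.

We write $a_j$ also for the position of that anchor, and construct a profile $\boldsymbol y$. Let $y_1$ be the reflection of $x_1^\star$ in the line $a_0a_2$. Suppose that $y_i$ has the correct distance to $a_{i+1}$, and put $h_i=y_i-x_i^\star$. Then
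$$\|y_i-x_{i+1}^\star\|^2-d_{i,i+1}^{\star2}=2h_i\cdot(a_{i+1}-x_{i+1}^\star)=O(\sigma\|h_i\|).$$

Move sensor $i+1$ along its circle about $a_{i+2}$. For small $\sigma_0$, the directions from it to $y_i$ and to $a_{i+2}$ meet at an angle close to $60^\circ$. This includes the case $i=1$. So on an arc of fixed length, the derivative of its squared distance to $y_i$ is bounded away from zero. Hence there is a point $y_{i+1}$ with the correct distances to both $y_i$ and $a_{i+2}$, and with $\|h_{i+1}\|\le c'\sigma\|h_i\|$ for an absolute constant $c'$.

The profile $\boldsymbol y$ lies in $\boldsymbol\Omega$ and fits every edge except the closing one. Its residual $e_0$ on that edge satisfies $|e_0|\le3\|h_N\|\le(c\sigma)^{N-1}$, with $c=3c'$. With the error $e_0$ on the closing edge, $\Phi(\boldsymbol y)=0$. Since $\|h_1\|=\sqrt3/2+O(\sigma)\ge1/2$, this proves i).

Now take the error $\lambda e_0$, with $\lambda\in[0,1]$. Every optimal NE has $\Phi\le e_0^2$. In it, sensor 1 is at distance close to $1/2$ from both $a_0$ and $a_2$, so it is off the line $a_0a_2$. For each side of this line, the set of $\lambda$ admitting an optimal NE with sensor 1 on that side is closed. These two sets cover $[0,1]$. One contains 0 and the other contains 1, so they intersect. This proves ii). ∎

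## References

[1] G. Xu, G. Chen, B. Fidan, Y. Hong, H. Qi, T. Parisini, and K. H. Johansson, "A multi-player potential game approach for sensor network localization with noisy measurements," arXiv:2407.04608, 2024.

[2] B. D. O. Anderson, I. Shames, G. Mao, and B. Fidan, "Formal theory of noisy sensor network localization," *SIAM J. Discrete Math.*, vol. 24, 2010.

[3] E. Arias-Castro and S. Vishwanath, "Stability of sequential lateration and of stress minimization in the presence of noise," arXiv:2310.10900.

[4] A. Javanmard and A. Montanari, "Localization from incomplete noisy distance measurements," *Found. Comput. Math.*, vol. 13, 2013.

[5] M. Holmes-Cerfon, L. Theran, and S. J. Gortler, "Almost-rigidity of frameworks," arXiv:1908.03802.

[6] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," *Math. Program.*, 2026.

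[7] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531, 2026.

[8] G. Jeronimo, D. Perrucci, and E. Tsigaridas, "On the minimum of a polynomial function on a basic closed semialgebraic set and applications," *SIAM J. Optim.*, vol. 23, 2013.

[9] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms," *J. ACM*, vol. 51, 2004.

[10] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[11] Y. Yomdin, "The geometry of critical and near-critical values of differentiable mappings," *Math. Ann.*, vol. 264, 1983.

[12] S. Tanigawa, "Sufficient conditions for the global rigidity of graphs," arXiv:1403.3742.

[13] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[14] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

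[15] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[16] L. Lovász and Y. Yemini, "On generic rigidity in the plane," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[17] D. Garamvölgyi and T. Jordán, "Minimally globally rigid graphs," arXiv:2202.11617.

[18] J. Milnor, "On the Betti numbers of real varieties," *Proc. Amer. Math. Soc.*, vol. 15, 1964.
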